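# Robustness of Synchrosqueezed Transforms without a Threshold: A Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchrosqueezing moves the energy of each time-frequency coefficient to a frequency that is computed by dividing by that coefficient. The known perturbation bounds control this division by assuming well-separated wave-like components and by discarding small coefficients. This paper asks how robust the output is for an arbitrary square-integrable signal when nothing is discarded.

Consider synchrosqueezed wave packet and curvelet transforms with a Schwartz mother function and scaling parameters below 1. We prove that a perturbation of relative $L^2$ size $\epsilon$ displaces at most a fraction $C(\epsilon/\lambda)^{3/2}$ of the signal energy by more than $\lambda$ bandwidths, for $\epsilon\le\lambda\le1$. On a bounded frequency band, and up to a fixed frequency tolerance, the square root of the synchrosqueezed energy is therefore Hölder continuous with exponent $3/4$. In one dimension, on every compact frequency interval, this exponent is optimal for every Schwartz mother wave packet and every scaling parameter $s\in[0,1]$, with exactly one exception. The exception is the Gaussian short time Fourier transform, which is Lipschitz up to a logarithm. Modes extracted with a Lipschitz mask have Hölder exponent $m/(m+1)$ under a frequency decay condition of order $m$, and this is optimal under that condition.

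**Keywords.** Synchrosqueezed transforms, wave packets, curvelets, Hölder stability, zeros of time-frequency transforms, mode extraction.

**AMS subject classifications:** 42C15, 42A99 and 65T99.

## 1 Introduction

### 1.1 Problem statement

Let $W_f(a,b)$ be a wave packet transform of a signal $f$, with frequency $a$ and position $b$. Synchrosqueezing computes a frequency estimate and collects the energy accordingly:

$$v_f(a,b)=\frac{\nabla_bW_f(a,b)}{2\pi iW_f(a,b)},\qquad T_f(v,b)=\int|W_f(a,b)|^2\,\delta(\Re v_f(a,b)-v)\,da.\tag{1}$$

Suppose that we observe $g=f+e$, where $\|f\|\le1$ and $\|e\|\le\epsilon$ in the $L^2$ norm. Before squeezing, the square root of the energy in any region changes by $O(\epsilon)$. In particular, an empty region gains energy $O(\epsilon^2)$.

After squeezing there is a second effect. The perturbation changes the frequency estimate, so it redirects energy that belongs to $f$. Since $v_f$ is singular at the zeros of $W_f$, this energy may far exceed the energy of $e$. This paper addresses the following question.

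*How much energy can a perturbation of size $\epsilon$ send to the wrong frequency, if $f$ is arbitrary and no coefficient is discarded?*

### 1.2 Synchrosqueezed transforms

The accuracy of wavelet synchrosqueezing for well-separated wave-like components was established in [6]. The synchrosqueezed wave packet transform (SSWPT) [16] uses bandwidth $|a|^s$ at frequency $a$, and the synchrosqueezed curvelet transform (SSCT) [17] uses different radial and angular bandwidths. The values $s=0$ and $s=1$ correspond to short time Fourier and wavelet transforms.

Robustness was proved for wavelets in [13, 4]. Yang and Ying [18], see also [15], proved it for the SSWPT and the SSCT, allowing compactly supported mother functions. They found that a smaller $s$ improves the probability of a good estimate. Their theorems concern $v_g$ at a point where the coefficient exceeds a threshold tied to the noise level, and $f$ must be a well-separated superposition. Their synthetic experiments, however, display all of $T_g$, use a very small threshold, and include jumps and impulses.

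Later work obtained distributional results for noise and for wave-like signals in noise [12, 14]. The pole of the phase derivative at a non-degenerate zero is described in [2], and the interference of two tones is analyzed in [3]. We are not aware of a modulus of continuity for (1) that is uniform over all signals. Three questions arise.

1. Does such a modulus exist, and what is it?
2. How does it depend on $s$ and on the mother wave packet? In particular, is there a price for compact support?
3. Do the extracted modes obey the same modulus?

For sufficiently smooth wave packets, the misplaced energy is $O(\epsilon^{3/2})$, which is $O(\epsilon^{3/4})$ in amplitude. For 1D Schwartz wave packets on a compact frequency interval, the exponent $3/4$ is optimal unless $s=0$ and the window is Gaussian. Modes extracted with a Lipschitz mask behave better: their exponent approaches 1 as the smoothness increases.

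### 1.3 Significance of this work

The bounds apply to crossing frequencies, beats, jumps and defects, since they assume nothing about the structure of $f$. At a fixed tolerance, a signal-to-perturbation ratio of $S$ decibels guarantees that the misplaced energy lies $\frac34S-O(1)$ decibels below the signal. These are worst-case bounds for perturbations weaker than the signal. They compare $T_g$ with $T_f$, and so they complement the theorems that describe $T_f$ itself.

The upper bounds use an idea from the regularity theory of roots of smooth functions, due to Colombini, Jannelli and Spagnolo [5] and sharpened by Ghisi and Gobbino [9]; see [11] for continuity results in that setting. Lemma 2.6 and inequality (4) below are versions of their estimates. The Gaussian is known to be the only window that gives a holomorphic short time Fourier transform [1], and [10] contains the wavelet analogue. Our lower bound shows quantitatively what the other Schwartz wave packets lose.

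### 1.4 Organization

Section 2 gives the upper bound in all dimensions. Section 3 determines the exponent of every 1D Schwartz wave packet on a compact frequency interval. Section 4 treats mode extraction, and Section 5 concludes. The proofs are in Appendices A to C.

## 2 Synchrosqueezed transforms without a threshold

### 2.1 The definition of the transforms

We write $\|\cdot\|$ for the $L^2$ norm and $\langle u\rangle=(1+|u|^2)^{1/2}$. The *band* is a measurable set $A\subset\{a\in\mathbb R^n:|a|\ge1\}$. For the SSWPT let $B_a=|a|^sI$, where $0\le s\le1$. For the SSCT let $n=2$ and $B_a=R_\theta\,\mathrm{diag}(|a|^t,|a|^s)$, where $0\le s<t<1$ and $R_\theta$ is the rotation by the argument of $a$.

**Definition 2.1.** Given a nonzero mother function $w\in L^2(\mathbb R^n)$, the family $\{w_{ab}:a\in A,\ b\in\mathbb R^n\}$ is defined by

$$\widehat{w_{ab}}(\xi)=(\det B_a)^{-1/2}\,\hat w\big(B_a^{-1}(\xi-a)\big)\,e^{-2\pi ib\cdot\xi}.$$

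**Definition 2.2.** The family has *order* $m$, for an integer $m\ge1$, if

$$K_m=\operatorname*{ess\,sup}_\xi\int_A\langle u\rangle^{2m}|\hat w(u)|^2\frac{da}{\det B_a}<\infty,\qquad\text{where } u=B_a^{-1}(\xi-a).$$

For a bounded band, it suffices that $|\hat w(u)|\le C\langle u\rangle^{-m}$. For the SSWPT with $s<1$ and an arbitrary band, it suffices that $|\hat w(u)|\le C\langle u\rangle^{-m-M}$ for some $M>n/2$. For the SSCT, a Schwartz function gives every order. The last two statements are checked in Appendix A.1.

**Definition 2.3.** For $f\in L^2(\mathbb R^n)$, let $W_f(a,b)=\langle f,w_{ab}\rangle$. Define $v_f$ by (1) where $W_f\neq0$, and put $v_f=a$ elsewhere. The synchrosqueezed energy of a Borel set $U\subset\mathbb R^n\times\mathbb R^n$ is

$$T_f(U)=\int_{\{(a,b)\in A\times\mathbb R^n:\ (\Re v_f(a,b),\,b)\in U\}}|W_f(a,b)|^2\,da\,db.$$

The measure $T_f$ can be concentrated at a single frequency, which a small perturbation can move. A comparison of $T_f$ and $T_g$ must therefore allow a tolerance in frequency. We measure it in bandwidths.

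**Definition 2.4.** For $\lambda>0$, the *misplaced energy* is

$$D_\lambda(f,g)=\int_{\{|B_a^{-1}\Re(v_g-v_f)|>\lambda\}}|W_g(a,b)|^2\,da\,db.$$

If $\beta=\sup_{a\in A}\|B_a\|_{\rm op}$ is finite, the *spurious amplitude* is

$$d_\lambda(f,g)=\sup_{U\text{ closed}}\Big(T_g(U)^{1/2}-T_f(U^{\lambda\beta})^{1/2}\Big),$$

where $U^r=\{(v+v',b):(v,b)\in U,\ |v'|\le r\}$.

The quantity $D_\lambda$ follows individual coefficients and makes sense across all scales. The quantity $d_\lambda$ depends only on the two distributions $T_f$ and $T_g$.

### 2.2 Analysis of the transforms

In Theorems 2.5, 2.10 and 4.2, the constants implicit in $\lesssim$ depend only on $n$, $m$ and $K_m$. Proofs for this section are in Appendix A.

**Theorem 2.5.** *Suppose the family has order $m$, and let $\gamma=\min\{\frac m{m+1},\frac34\}$. Suppose $g=f+e$, where $\|f\|\le1$, $\|e\|\le\epsilon$ and $0<\epsilon\le\lambda\le1$. Then:*

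*(i) $D_\lambda(f,g)\lesssim(\epsilon/\lambda)^{2\gamma}$;*

*(ii) if $\beta<\infty$, then $d_\lambda(f,g)\lesssim(\epsilon/\lambda)^\gamma$.*

The proof restricts the transform to line segments in $b$ and applies two lemmas. In both, $I$ is a closed interval of length 1.

**Lemma 2.6.** *Let $q\in H^k(I)$ be real, with $k\ge1$, and let $J$ run over the components of $\{q\neq0\}$. Then*

$$\sum_J\sup_J|q|^{1/k}\le C_k\|q\|_{H^k(I)}^{1/k}.$$

**Lemma 2.7.** *Let $p\in H^m(I)$ be real, let $h\ge0$, and put*

$$\Theta=\min\Big\{(h|p'|)^{1/2},\ \frac{h|p'|}{|p|}\Big\},$$

*where the second entry is $+\infty$ at the zeros of $p$. Then*

$$\|\Theta\|_{L^r(I)}\le C_m\,h^{\frac m{m+1}}\,\|p\|_{H^m(I)}^{\frac1{m+1}}$$

*holds for $r=1$ and all $m\ge1$, and for $r=2$ and $m=1,2,3$.*

The exponent $3/4$ comes from a transform that vanishes linearly on a hypersurface. At distance $y$ from it, the perturbation changes the estimate by about $\epsilon/y^2$. A layer of width $\sqrt\epsilon$ is then misplaced, and that layer carries energy $\epsilon^{3/2}$. The next theorem shows that this occurs in every dimension.

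**Theorem 2.8.** *Suppose $w$ is Schwartz and $\hat w=1$ near the origin. Let $A$ be a sufficiently small ball around a point $a_0$ with $|a_0|>1$. There is $c>0$ such that, whenever $0<\epsilon\le c\lambda$ and $\lambda\le1$, some $f$ and $e$ as in Theorem 2.5 satisfy*

$$D_\lambda(f,g)\ge c(\epsilon/\lambda)^{3/2},\qquad d_\lambda(f,g)\ge c(\epsilon/\lambda)^{3/4}.$$

*The first inequality persists for every larger band.*

The upper bound extends to random noise, which need not be Gaussian, stationary or square-integrable. White noise observed on a set $\Omega$ is an example.

**Corollary 2.9.** *Suppose $w$ is Schwartz, $A$ and $\Omega\subset\mathbb R^n$ are bounded, and $\|f\|\le1$. Let $e$ be a random tempered distribution with $\mathbb E|\langle e,\varphi\rangle|^2\le\sigma^2\int_\Omega|\varphi|^2$ for all Schwartz $\varphi$. If $\epsilon=\sigma(|A||\Omega|)^{1/2}\le\lambda\le1$, then*

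$$\mathbb E\,D_\lambda(f,f+e)\le C(\epsilon/\lambda)^{3/2},$$

*where $C$ depends only on $n$, $K_3$ and $\|w\|_{H^1}$.*

The loss can be removed by using the imaginary part of $v_f$, which (1) ignores. Let $T_f^L$ be defined as $T_f$, but keeping only the coefficients whose *complex* estimate satisfies $|B_a^{-1}(v_f-a)|\le L$. Pruning reassigned coefficients by means of phase derivatives is a familiar practice [8]. This particular rule has the following guarantee.

**Theorem 2.10.** *Suppose the family has order 1 and $\beta<\infty$. Let $f,g\in L^2$, $L\ge1$ and $0<\lambda\le1$. Then the energy omitted from $T_g^L$ is at most $K_1L^{-2}\|g\|^2$, and for every closed $U$,*

$$T_g^L(U)^{1/2}-T_f^{L+1}(U^{\lambda\beta})^{1/2}\lesssim L\,\|g-f\|/\lambda.$$

Unlike a threshold on $|W_g|$, this rule needs no knowledge of the noise level.

## 3 Robustness exponent of the 1D SSWPT

### 3.1 The definition of the robustness exponent

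Theorem 2.8 uses a special mother function, so one might hope to avoid the loss by a better design. In this section $n=1$, $s\in[0,1]$, $w$ is a nonzero Schwartz function, and $A=[a_1,a_0]$ with $1\le a_1<a_0<\infty$. Constants may depend on all of these.

**Definition 3.1.** The *robustness exponent* $\gamma^*$ is the supremum of the numbers $\gamma$ for which there is a constant $C$ such that $d_1(f,f+e)\le C\|e\|^\gamma$ whenever $\|f\|\le1$ and $\|e\|\le1$. The *Gaussian case* is the case in which $s=0$ and $\hat w=e^P$ for a complex polynomial $P$ of degree 2.

### 3.2 Analysis of the robustness exponent

**Theorem 3.2.** *(i) Outside the Gaussian case, $\gamma^*=3/4$. More precisely, for every $\delta>0$ there are Schwartz functions $f$ and $e_0$ of norm 1 such that, for every fixed $\lambda>0$ and all sufficiently small $\epsilon>0$,*

$$d_\lambda(f,f+\epsilon e_0)\ge\epsilon^{3/4+\delta}.$$

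*(ii) In the Gaussian case, $\gamma^*=1$. For $f$, $g$, $\epsilon$ and $\lambda$ as in Theorem 2.5,*

$$D_\lambda(f,g)^{1/2}+d_\lambda(f,g)\le C\,\frac\epsilon\lambda\Big(2+\log\frac\lambda\epsilon\Big).$$

The proof is in Appendix B. Part (i) rests on the next lemma, which produces a signal whose transform almost vanishes on an oblique line.

**Lemma 3.3.** *Outside the Gaussian case, for every $k\ge1$ there are $\mu<0$ and a Schwartz function $f$ of norm 1 such that:*

*(i) the derivatives of orders $0,\dots,k$ of $b\mapsto W_f(a_0+\mu b,b)$ vanish at $b=0$;*

*(ii) the function $W_f(a,0)/(a-a_0)$, extended by continuity, has no zero on $A$.*

Property (i) creates the misplaced energy. Property (ii) ensures that this energy lands where $T_f$ is almost empty, so that the error is visible in the distribution itself.

By Theorem 3.2, smooth compactly supported and smooth band-limited wave packets have the same worst-case exponent. Decreasing $s$ within $(0,1]$ does not change it, although it improves the probability bounds of [18]. For a Gaussian mother function, the exponent is $3/4$ for every $s>0$ and jumps to 1 at $s=0$. The Cauchy wavelets of [10] are not Schwartz functions and are not covered by the theorem.

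## 4 Mode extraction

### 4.1 The definition of the extracted mode

We return to the setting of Section 2. A mode is recovered by selecting a region of the $(v,b)$ space and synthesizing the coefficients that were sent there. A sharp boundary would act discontinuously on a component lying on it, so we use a mask whose transition takes at least $\lambda$ bandwidths.

**Definition 4.1.** A *$\lambda$-mask* is a Borel function $\chi(a,v,b)$ with $|\chi|\le1$ and

$$|\chi(a,v,b)-\chi(a,v',b)|\le|B_a^{-1}(v-v')|/\lambda.$$

The extracted mode is the weakly defined integral

$$\mathcal R_\chi f=\int_{A\times\mathbb R^n}\chi(a,\Re v_f(a,b),b)\,W_f(a,b)\,w_{ab}\,da\,db.$$

When the family is a frame, synthesis with the canonical dual frame differs from this only by a bounded Fourier multiplier.

### 4.2 Analysis of the extracted mode

The proofs of the next two theorems are in Appendix C.

**Theorem 4.2.** *Suppose the family has order $m$. For $f$, $g$, $\epsilon$ and $\lambda$ as in Theorem 2.5, and for every $\lambda$-mask $\chi$,*

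$$\|\mathcal R_\chi g-\mathcal R_\chi f\|\lesssim(\epsilon/\lambda)^{\frac m{m+1}}.$$

Here the exponent does not stop at $3/4$. The energy distribution sees a thin layer of misplaced coefficients through its $L^2$ norm, whereas synthesis sees it through a local $L^1$ norm. These are the two cases of Lemma 2.7.

**Theorem 4.3.** *Let $n=1$, $s\in[0,1]$, $A=[a_1,a_0]$ and $\hat w(u)=\langle u\rangle^{-m}$, so that the family has order $m$. For this family and $\lambda=1$, neither Theorem 2.5 nor Theorem 4.2 holds with an exponent larger than $m/(m+1)$.*

Together with Theorem 2.8, this shows that the exponents in Theorems 2.5 and 4.2 are optimal in the class of families of order $m$, for every $m$.

## 5 Conclusion

Synchrosqueezed transforms of order at least 3 are robust for every square-integrable signal without a threshold, with Hölder exponent $3/4$. Among 1D Schwartz wave packets on a compact frequency interval, only the Gaussian short time Fourier transform does better. Additional smoothness continues to benefit modes extracted with Lipschitz masks.

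Two questions remain open. In dimensions $n\ge2$ we have shown that $3/4$ is attained, but we have not classified the mother functions that improve on it. We also have not determined whether the logarithmic factor in Theorem 3.2(ii) can be reduced.

## A Proofs of the theorems in Section 2

### A.1 Preliminaries

We first check the criteria after Definition 2.2 by bounding $\int\langle u\rangle^{-2M}da/\det B_a$ uniformly in $\xi$.

On the set $|a-\xi|<|a|/2$ we have $|a|\simeq|\xi|$. For the SSWPT, rescaling by $|\xi|^s$ bounds this part when $M>n/2$. For the SSCT, let $\vartheta$ be the angle between $a$ and $\xi$. Then

$$|u|\simeq|\xi|^{-t}\big||a|-|\xi|\cos\vartheta\big|+|\xi|^{1-s}|\vartheta|,$$

and polar coordinates give the bound $C|\xi|^{1-s-t}|\xi|^t|\xi|^{s-1}=C$.

On the complementary set, $|u|\ge|a|^{1-s}/2$ for the SSWPT, and $|a|^{-ns-2M(1-s)}$ is integrable over $|a|\ge1$ when $s<1$ and $M>n/2$. For the SSCT, $|u|\ge|a|^{1-t}/2$, and a large $M$ suffices.

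Next we normalize the transform. Define $F_a$ by

$$W_f(a,b)=(\det B_a)^{1/2}e^{2\pi ia\cdot b}F_a(y),\qquad y=B_a^Tb.$$

Then $\widehat{F_a}(u)=\hat f(a+B_au)\overline{\hat w(u)}$ and $|W_f|^2db=|F_a|^2dy$. Plancherel's theorem gives

$$\int_A\|F_a\|_{H^m}^2\,da\le K_m\|f\|^2.\tag{2}$$

Put $\zeta_f=B_a^{-1}(v_f-a)$. Where $F_a\ne0$, we have $\zeta_f=\nabla F_a/(2\pi iF_a)$. Define $G_a$ and $E_a$ from $g$ and $e$ in the same way. We usually omit the subscript $a$.

### A.2 Proof of Lemma 2.6

Take finitely many components $J_1<\dots<J_l$. For $i<l$, the right endpoint $z_i$ of $J_i$ is a zero of $q$. For $2\le i\le l-k$, the interval $I_i=[z_{i-1},z_{i+k-1}]$ contains $J_i$ and at least $k+1$ zeros. By Rolle's theorem, each of $q,\dots,q^{(k-1)}$ vanishes somewhere in $I_i$. Hence

$$\sup_{J_i}|q|\le|I_i|^{k-1}\int_{I_i}|q^{(k)}|.$$

Almost every point lies in at most $k$ of the intervals $I_i$. By Hölder's inequality, these components contribute at most $k\|q^{(k)}\|_{L^1}^{1/k}$. There are at most $k+1$ other components, and each contributes at most $\|q\|_\infty^{1/k}$. Both bounds are independent of $l$. $\square$

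### A.3 Proof of Lemma 2.7

Write $M=\|p\|_{H^m(I)}$. For $m=1$, we have $\int\Theta^2\le h\int|p'|\lesssim hM$, which gives both claims.

Let $m\ge2$. Let $J$ run over the components of $\{p'\ne0\}$, outside which $\Theta=0$, and put $M_J=\sup_J|p'|$. Lemma 2.6 gives

$$\sum_JM_J^{1/(m-1)}\lesssim M^{1/(m-1)}.\tag{3}$$

*The case $r=2$.* Since $p$ is monotone on $J$, the substitution $\tau=p(y)$ gives

$$\int_J\Theta^2\le\int_{\mathbb R}\min\{h,\ h^2M_J/\tau^2\}\,d\tau=4h^{3/2}M_J^{1/2}.$$

For $m=3$, summing with (3) gives $\int\Theta^2\lesssim h^{3/2}M^{1/2}$.

For $m=2$, we also use $\int_J\Theta^2\le hM_J|J|$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is $Ch^{4/3}M_J^{2/3}|J|^{1/3}$. Hölder's inequality and (3) give $\int\Theta^2\lesssim h^{4/3}M^{2/3}$.

*The case $r=1$.* The interval $p(J)$ has length at most $M_J|J|$. The same substitution, Hölder's inequality and (3) give

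$$\int_{\{p'\ne0\}}|p'||p|^{\frac1m-1}\le2m\sum_J(M_J|J|)^{1/m}\lesssim M^{1/m}.\tag{4}$$

Put $\gamma=m/(m+1)$. The geometric mean of the two entries of $\Theta$, with weights $2-2\gamma$ and $2\gamma-1$, gives

$$\Theta\le h^\gamma\big(|p'||p|^{\frac1m-1}\big)^\gamma.$$

Jensen's inequality and (4) yield $\int\Theta\lesssim h^\gamma M^{1-\gamma}$. $\square$

### A.4 Proof of Theorem 2.5

A family of order $m$ has every smaller order. We may therefore assume $m\le3$, so that $\gamma=m/(m+1)$. Put

$$H=\frac E\lambda,\qquad\eta^2=\int_A\|H_a\|_{H^1}^2\,da,\qquad\Psi=|F|\min\Big\{1,\frac{|\zeta_g-\zeta_f|}\lambda\Big\}.$$

By (2), $\eta\lesssim\epsilon/\lambda$.

*Step 1: a pointwise bound.* If $|F|\le2|E|$, then $\Psi\le2|H|$. Otherwise $|G|>|F|/2>0$, and

$$|\zeta_g-\zeta_f|=\frac{|F\nabla E-E\nabla F|}{2\pi|FG|}\le\frac{|\nabla E|}{|F|}+\frac{|E||\nabla F|}{|F|^2}.$$

In both cases,

$$\Psi\le2|H|+|\nabla H|+\min\Big\{|F|,\frac{|H||\nabla F|}{|F|}\Big\}.\tag{5}$$

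We have $|\nabla F|\le\sum_{j,p}|\partial_jp|$, where $1\le j\le n$ and $p\in\{\Re F,\Im F\}$. Also $\min\{|F|,X/|F|\}\le\min\{\sqrt X,X/|p|\}$ for $X\ge0$. Hence

$$\Psi\le2|H|+|\nabla H|+\sum_{j,p}\Theta_{j,p},\qquad\Theta_{j,p}=\min\Big\{(|H||\partial_jp|)^{1/2},\frac{|H||\partial_jp|}{|p|}\Big\}.\tag{6}$$

*Step 2: integration.* Fix $j$ and $p$. Divide each line parallel to the $y_j$ axis into unit segments $I$. Let $d\nu$ denote summation over these segments, followed by integration over the other coordinates of $y$ and over $a\in A$. Put $M_I=\|F\|_{H^m(I)}$ and $h_I=\sup_I|H|$. By Fubini's theorem, (2) and the embedding $H^1(I)\subset L^\infty(I)$,

$$\int M_I^2\,d\nu\lesssim1,\qquad\int h_I^2\,d\nu\lesssim\eta^2.\tag{7}$$

Lemma 2.7 with $r=2$ and Hölder's inequality give

$$\int\Theta_{j,p}^2\,dy\,da\lesssim\int M_I^{2-2\gamma}h_I^{2\gamma}\,d\nu\lesssim\eta^{2\gamma}.$$

On the set defining $D_\lambda$ we have $\Psi=|F|$, so $|G|\le\Psi+|E|$. Therefore

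$$D_\lambda(f,g)\lesssim\eta^2+\eta^{2\gamma},\tag{8}$$

which proves (i).

*Step 3: the distributions.* If $(\Re v_g,b)\in U$, then either $(a,b)$ lies in the set defining $D_\lambda$, or $(\Re v_f,b)\in U^{\lambda\beta}$. The triangle inequality gives

$$d_\lambda(f,g)\le D_\lambda(f,g)^{1/2}+\|W_e\|.\tag{9}$$

Since $\|W_e\|\lesssim\epsilon$, this proves (ii). $\square$

### A.5 Proof of Theorem 2.8

Let $A$ have a radius $r$ so small that $\hat w(B_a^{-1}(\xi-a))=1$ for all $a,\xi\in A$. Choose a real Schwartz function $\varphi$ with $\varphi(0)\ne0$, with $\hat\varphi$ supported in $\{|\xi|<r\}$, and with $\|\varphi\|,\|x_1\varphi\|\le1$. Put

$$f(x)=x_1\varphi(x)e^{2\pi ia_0\cdot x},\qquad e(x)=i\epsilon\varphi(x)e^{2\pi ia_0\cdot x}.$$

For $a\in A$ we have $W_f(a,b)=(\det B_a)^{-1/2}f(b)$, and likewise for $g$. Hence, almost everywhere,

$$\Re v_f=a_0,\qquad|\Re v_g-a_0|=\frac\epsilon{2\pi(b_1^2+\epsilon^2)}.$$

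Suppose $\epsilon\le c_1^2\lambda$ and $|b_1|\le c_1\sqrt{\epsilon/\lambda}$. Then the last expression is at least $\lambda/(4\pi c_1^2)$, which exceeds $2\lambda\beta$ for small $c_1$. The energy of $W_g$ on this slab is at least a constant times $(\epsilon/\lambda)^{3/2}$. This bounds $D_\lambda$ from below, and $D_\lambda$ increases with the band.

The same slab bounds $T_g(U)$ from below for $U=\{|v-a_0|\ge2\lambda\beta\}$. Since $T_f(U^{\lambda\beta})=0$, the bound for $d_\lambda$ follows. $\square$

### A.6 Proof of Corollary 2.9

The proof of (8) uses $e$ only through $\eta$. By the assumption on the noise,

$$\mathbb E\|E_a\|^2\le\sigma^2\int_{\mathbb R^n}\int_\Omega|w_{ab}(x)|^2\,dx\,db=\sigma^2|\Omega|\|w\|^2.$$

The function $\partial_jE_a$ is obtained by replacing $w$ with $-\partial_jw$, so it obeys the corresponding bound. Thus $\mathbb E\eta^2\le C(\epsilon/\lambda)^2$. Now take expectations in (8) with $\gamma=3/4$ and apply Jensen's inequality. $\square$

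### A.7 Proof of Theorem 2.10

Where $|\zeta_g|>L$ we have $|G|\le|\nabla G|/(2\pi L)$, so the first claim follows from (2).

Where $FG\neq0$,

$$F(\zeta_g-\zeta_f)=\frac{\nabla E}{2\pi i}-E\zeta_g.$$

On the set where $|\zeta_g|\le L$ and $|\zeta_g-\zeta_f|>\lambda$, it follows that $|G|\le|E|+(|\nabla E|+L|E|)/\lambda$. This also holds where $FG=0$. The $L^2$ norm of $G$ on that set is thus $O(L\|e\|/\lambda)$.

Every other coefficient counted by $T_g^L(U)$ has $|\zeta_f|\le L+1$ and $(\Re v_f,b)\in U^{\lambda\beta}$. The triangle inequality completes the proof. $\square$

## B Proofs of the theorems in Section 3

### B.1 Proof of Lemma 3.3

Let $\psi_a(\xi)=a^{-s/2}\hat w(a^{-s}(\xi-a))$ and $\psi=\psi_{a_0}$. The map $a\mapsto\psi_a$ is smooth with values in the Schwartz space, and so is

$$q_a=\frac{\psi_a-\psi}{a-a_0},\qquad q_{a_0}=\partial_a\psi_a\big|_{a=a_0}.$$

For $\mu\in\mathbb R$, define

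$$\phi_j^\mu=(\mu\partial_a-2\pi i\xi)^j\psi_a\big|_{a=a_0},\qquad V_\mu=\operatorname{span}\{\phi_0^\mu,\dots,\phi_k^\mu\}.$$

Since $W_f(a,b)=\langle\hat f,\psi_ae^{-2\pi ib\xi}\rangle$, property (i) means $\hat f\perp V_\mu$. Given (i), property (ii) means $\langle\hat f,q_a\rangle\ne0$ on $A$. In Steps 1 to 3 we find $\mu<0$ such that

$$q_a\notin V_\mu\quad\text{for every }a\in A.\tag{10}$$

*Step 1: for $a<a_0$, $\psi_a$ is not a polynomial multiple of $\psi$.* The function $\psi_a$ is a positive multiple of $\psi\circ\Lambda$, where

$$\Lambda\xi=(a_0/a)^s(\xi-a)+a_0.$$

This map is an expansion or a nontrivial translation. Apart from at most one fixed point, all its forward orbits tend to infinity.

Suppose $\psi\circ\Lambda=Q\psi$ for a polynomial $Q$, necessarily nonzero. Choose a point $\xi_0$ with $\psi(\xi_0)\neq0$ that is not fixed and whose forward orbit avoids the zeros of $Q$. Only countably many points of $\{\psi\ne0\}$ are excluded. If $\deg Q\ge1$, then $|\psi(\Lambda^j\xi_0)|\to\infty$. If $Q$ is constant, comparing suprema gives $|Q|=1$, so $|\psi(\Lambda^j\xi_0)|$ is constant. Both contradict the decay of $\psi$.

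*Step 2: suppose $q_{a_0}$ is not a polynomial multiple of $\psi$.* The functions $\phi_j^0=(-2\pi i\xi)^j\psi$ are linearly independent. By the assumption and Step 1, no $q_a$ with $a\in A$ lies in their span. The Gram determinant of $\phi_0^\mu,\dots,\phi_k^\mu,q_a$ is continuous in $(\mu,a)$ and positive on $\{0\}\times A$. By compactness, (10) holds for all small $\mu<0$.

*Step 3: suppose $q_{a_0}$ is a polynomial multiple of $\psi$.* With $u=a^{-s}(\xi-a)$,

$$\partial_a\psi_a=-a^{-1-s/2}\Big(\frac s2\hat w(u)+(su+a^{1-s})\hat w'(u)\Big).$$

Hence $(su+a_0^{1-s})\hat w'$ is a polynomial multiple of $\hat w$. If $s=0$, this gives $\hat w=e^P$ for a polynomial $P$, and we set $\alpha=0$.

If $s>0$, put $u_0=-a_0^{1-s}/s$ and write the equation as

$$(u-u_0)\hat w'=\big(\alpha+(u-u_0)P'\big)\hat w,$$

with $\alpha\in\mathbb C$ and a polynomial $P$. On the two sides of $u_0$, the function $\hat we^{-P}$ equals $c_\pm|u-u_0|^\alpha$. It is smooth and not identically zero. This forces $\alpha$ to be a nonnegative integer and, after adding a constant to $P$, $\hat w=(u-u_0)^\alpha e^P$.

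In both cases, decay at $\pm\infty$ requires $\deg P\ge2$. Thus $\psi_a$ is a polynomial of degree $\alpha$ times $e^{P_a}$, where $P_a(\xi)=P(a^{-s}(\xi-a))$. Let $\kappa$ be the degree in $\xi$ of

$$\partial_aP_a=-(su/a+a^{-s})P'(u).$$

Then $\kappa=\deg P$ if $s>0$, and $\kappa=\deg P-1$ if $s=0$. Since the Gaussian case is excluded, $\kappa\ge2$.

Take $\mu=-1$. By induction, $(\mu\partial_a-2\pi i\xi)^j\psi_a$ is a polynomial of degree exactly $\alpha+j\kappa$ times $e^{P_a}$. Every nonzero element of $V_\mu$ is therefore $e^{P_{a_0}}$ times a polynomial of degree $\alpha+j\kappa$ for some $j$. The function $\xi\psi$ corresponds to degree $\alpha+1$, so $\xi\psi\notin V_\mu$. Since $\phi_1^\mu=\mu q_{a_0}-2\pi i\xi\psi$ lies in $V_\mu$, we obtain $q_{a_0}\notin V_\mu$.

For $a<a_0$, the polynomial $P_a-P_{a_0}=P_{a_0}\circ\Lambda-P_{a_0}$ is not constant, so its exponential is not rational. Hence $\psi_a\notin V_\mu$. Since $\psi\in V_\mu$, also $q_a\notin V_\mu$. This proves (10).

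*Step 4: the choice of $f$.* By (10), the orthogonal projection of each $q_a$ onto $V_\mu^\perp$ is a nonzero Schwartz function. It has a nonzero inner product with $q_{a'}$ for $a'$ near $a$. By compactness, there are Schwartz functions $\varphi_1,\dots,\varphi_l\perp V_\mu$ such that the smooth functions $c_i(a)=\langle\varphi_i,q_a\rangle$ have no common zero on $A$.

Consider the set of $z\in\mathbb C^l$ for which $\sum_iz_ic_i(a)=0$ at some $a\in A$. Where $c_i(a)\ne0$, this equation expresses $z_i$ smoothly in terms of $a$ and the other coordinates, which are $2l-1$ real variables. The set therefore has measure zero. Choose $z$ outside it, put $\hat f=\sum_iz_i\varphi_i$, and normalize. $\square$

### B.2 Proof of Theorem 3.2(i)

Theorem 2.5 gives $\gamma^*\ge3/4$. For the converse, fix $k>1/\delta$ and take $\mu$ and $f$ from Lemma 3.3. Put $y=a-a_0-\mu b$ and $r(b)=W_f(a_0+\mu b,b)$. Then

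$$W_f=r(b)+y\,Y(a,b),\qquad Y(a,b)=\int_0^1(\partial_aW_f)(a_0+\mu b+\tau y,\,b)\,d\tau.$$

The function $Y$ is smooth, and $Y(a,0)=W_f(a,0)/(a-a_0)$. By Lemma 3.3(ii), $Y$ has no zero on $A\times[0,b_0]$ for some $b_0>0$.

Let $e_0$ be the multiple of $w_{a_00}$ of norm 1 for which $W_{e_0}/Y=i\omega$ at $(a_0,0)$, with $\omega>0$. Let $g=f+\epsilon e_0$ and $\ell=\epsilon^{2/k}$, with $\epsilon$ small. On $A\times[0,\ell]$,

$$W_f=Y\,(y+\rho_0),\qquad W_g=Y\,(y+\rho_1),$$

where $\rho_0=r/Y$ and $\rho_1=\rho_0+\epsilon W_{e_0}/Y$. Lemma 3.3(i) gives $|\rho_0|+|\partial_b\rho_0|\lesssim\ell^k=\epsilon^2$.

For a function $W=Y\,(y+\rho)$, the estimate $v=\partial_bW/(2\pi iW)$ satisfies

$$2\pi\Re v=\Im\frac{\partial_bY}Y+\frac{\mu\,\Im\rho+\Im\big((y+\bar\rho)\,\partial_b\rho\big)}{|y+\rho|^2}.\tag{11}$$

The first term on the right is bounded on $A\times[0,b_0]$.

*The unperturbed signal.* For $\rho=\rho_0$ and $|y|\ge\epsilon$, the numerator in (11) is $O(\epsilon^2)$ and the denominator is at least $\epsilon^2/4$. Hence $|\Re v_f|<R$ there, with $R$ independent of $\epsilon$. The remaining set $|y|<\epsilon$ has area at most $2\epsilon\ell$, and $|W_f|\lesssim\epsilon$ on it. Therefore

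$$T_f\big(\{|v|\ge R\}\times[0,\ell]\big)\lesssim\epsilon^3\ell.\tag{12}$$

*The perturbed signal.* For a constant $c>0$, consider

$$\Sigma=\{(a,b):0\le b\le\ell,\ -2c\sqrt\epsilon\le y\le-c\sqrt\epsilon\}.$$

This set shrinks to $(a_0,0)$ as $\epsilon\to0$. Since $\mu<0$, it lies in $A\times[0,\ell]$ for small $\epsilon$. For $\rho=\rho_1$, uniformly on $\Sigma$, the numerator in (11) is $\mu\omega\epsilon(1+o(1))$ and the denominator is $y^2(1+o(1))$. Thus, for small $\epsilon$,

$$2\pi|\Re v_g|\ge\frac{|\mu|\omega}{5c^2}-C\quad\text{on }\Sigma,$$

where $C$ does not depend on $c$. Fix $c$ so small that this gives $|\Re v_g|\ge R+\lambda\beta$.

The area of $\Sigma$ is $c\sqrt\epsilon\,\ell$, and $|W_g|^2\gtrsim\epsilon$ on it. Hence the set $U=\{|v|\ge R+\lambda\beta\}\times[0,\ell]$ satisfies $T_g(U)\gtrsim\epsilon^{3/2}\ell$. The set in (12) is $U^{\lambda\beta}$, so

$$d_\lambda(f,g)\gtrsim\epsilon^{3/4}\ell^{1/2}=\epsilon^{3/4+1/k}.$$

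Since $1/k<\delta$, the claim follows. $\square$

### B.3 Proof of Theorem 3.2(ii)

Here $B_a=1$, and we may enlarge the band to $\mathbb R$ when estimating $D_\lambda$. Write $\overline{\hat w(u)}=c_0e^{c_1u-c_2u^2}$, with $\Re c_2>0$. Then

$$W_f(a,b)=c_0e^{-c_1a-c_2a^2}\mathcal F(z),\qquad z=b+\frac{c_2a}{\pi i},$$

where $\mathcal F(z)=\int\hat f(\xi)e^{c_1\xi-c_2\xi^2+2\pi iz\xi}\,d\xi$ is entire. The map $(a,b)\mapsto z$ is a real-linear isomorphism, by which we identify the two planes, and $v_f=\mathcal F'/(2\pi i\mathcal F)$. Define $\mathcal E$ from $e$ in the same way. Let $\Psi=|W_f|\min\{1,|v_g-v_f|/\lambda\}$. To estimate $\Psi$ we may assume $f\ne0$.

Consider the squares $S=[0,1]^2$ and $S'=[-1,2]^2$. Put $M=\|W_f\|_{L^2(S')}$ and $h=\|W_e\|_{L^2(S')}/\lambda$. The prefactor of $\mathcal F$ is bounded above and below on $S'$, so Cauchy's estimates give $|\mathcal E|+|\mathcal E'|\lesssim\lambda h$ on $S$.

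Let $\gamma\in[\frac12,1)$ and $q=2(1-\gamma)/\gamma\in(0,2]$. The constants below do not depend on $\gamma$. The argument for (5), applied to $\mathcal F$ and $\mathcal E$, gives on $S$

$$\Psi^2\lesssim h^2+\min\Big\{|\mathcal F|,\frac{h|\mathcal F'|}{|\mathcal F|}\Big\}^2\le h^2+h^{2\gamma}\big(|\mathcal F'|^2|\mathcal F|^{q-2}\big)^\gamma.$$

The function $|\mathcal F|^q$ is subharmonic. Away from the zeros, its Laplacian is $q^2|\mathcal F'|^2|\mathcal F|^{q-2}$, as in the classical Hardy–Stein identity. Testing against a nonnegative smooth cutoff that equals 1 on $S$ and is supported in $S'$ yields

$$\int_S|\mathcal F'|^2|\mathcal F|^{q-2}\lesssim q^{-2}\int_{S'}|\mathcal F|^q\lesssim q^{-2}M^q.$$

By Jensen's inequality,

$$\int_S\Psi^2\lesssim h^2+(1-\gamma)^{-2}h^{2\gamma}M^{2-2\gamma}.$$

A common time-frequency shift of $f$ and $e$ translates $|W_f|$, $|W_e|$ and $\Psi$. The same bound therefore holds on every integer translate of $S$. Summing and using Hölder's inequality, we obtain

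$$D_\lambda(f,g)^{1/2}\le\|\Psi\|+\|W_e\|\lesssim(1-\gamma)^{-1}(\epsilon/\lambda)^\gamma.$$

Choose $1-\gamma=(2+\log(\lambda/\epsilon))^{-1}$ and apply (9). This proves the stated bound, and hence $\gamma^*\ge1$. Finally, $d_1(0,e)=\|W_e\|$, so $\gamma^*\le1$. $\square$

## C Proofs of the theorems in Section 4

### C.1 Proof of Theorem 4.2

We use the notation of Appendix A.4, now with $\gamma=m/(m+1)$ and arbitrary $m$. Inequalities (6) and (7) did not require $m\le3$.

Let $\|\varphi\|=1$, and define $\Phi$ from $\varphi$ as in Appendix A.1. By Definition 4.1,

$$|\langle\mathcal R_\chi g-\mathcal R_\chi f,\varphi\rangle|\le\int(|E|+2\Psi)\,|\Phi|\,dy\,da.$$

Insert (6). By the Cauchy–Schwarz inequality, the terms containing $E$, $H$ and $\nabla H$ contribute $O(\eta)$.

For each remaining term, put $\Phi_I=\sup_I|\Phi|$. As in (7), $\int\Phi_I^2\,d\nu\lesssim1$. Lemma 2.7 with $r=1$, and Hölder's inequality with exponents $2/(1-\gamma)$, $2/\gamma$ and $2$, give

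$$\int\Theta_{j,p}|\Phi|\,dy\,da\lesssim\int M_I^{1-\gamma}h_I^\gamma\,\Phi_I\,d\nu\lesssim\eta^\gamma.$$

Since $\eta\lesssim\epsilon/\lambda\le1$, taking the supremum over $\varphi$ proves the theorem. $\square$

### C.2 Proof of Theorem 4.3

Choose a real function $\varphi$ with $\hat\varphi\in C_c^\infty$ and $\|\varphi\|=1$. For fixed $\tau>0$ and large $N$, put

$$f(x)=\varphi(x)e^{2\pi iNx},\qquad e=\tau N^{-m-1}\varphi.$$

Then $W_f=N^{-m}e^{2\pi iNb}X_N$, where

$$X_N(a,b)=a^{-s/2}\int\hat\varphi(\xi)\,N^m\big\langle a^{-s}(N+\xi-a)\big\rangle^{-m}e^{2\pi ib\xi}\,d\xi.$$

As $N\to\infty$, $X_N$ converges to $X=a^{s(m-1/2)}\varphi(b)$, and $\partial_bX_N$ converges to $\partial_bX$, pointwise and in $L^2(A\times\mathbb R)$. The limit $X$ is real and is nonzero almost everywhere. Also

$$W_g=N^{-m}e^{2\pi iNb}\big(X_N+\tau N^{-1}e^{-2\pi iNb}W_\varphi\big).$$

Put $Z=W_\varphi/X$, which is not identically zero. Differentiation gives, almost everywhere,

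$$\Re v_f=N+o(1),\qquad\Re v_g=N-\tau\Re(e^{-2\pi iNb}Z)+o(1).\tag{13}$$

We use a standard consequence of Fejér's theorem and the Riemann–Lebesgue lemma. Suppose $\Gamma(a,b,\theta)$ is continuous and 1-periodic in $\theta$, and $\sup_\theta|\Gamma|$ is integrable. Then

$$\int\Gamma(a,b,Nb)\,da\,db\longrightarrow\int\!\!\int_0^1\Gamma(a,b,\theta)\,d\theta\,da\,db.\tag{14}$$

*The energy distribution.* Let $U=\{|v-N|\ge2\beta\}$. By (13) and dominated convergence, $N^{2m}T_f(U^\beta)\to0$. Let $\phi:\mathbb R\to[0,1]$ be a Lipschitz function that vanishes on $[-2\beta,2\beta]$ and equals 1 outside $[-3\beta,3\beta]$. By (13) and (14),

$$\liminf_{N\to\infty}N^{2m}T_g(U)\ge\int\!\!\int_0^1|X|^2\,\phi\big(\tau\Re(e^{-2\pi i\theta}Z)\big)\,d\theta\,da\,db.$$

The right side is positive for large $\tau$. For such $\tau$ and large $N$,

$$d_1(f,g)\gtrsim N^{-m}\simeq\|e\|^{m/(m+1)}.$$

By (9), the same lower bound holds for $D_1(f,g)^{1/2}$.

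*The extracted mode.* Since $\beta\ge a^s\ge1$ on $A$, the function $\chi=\beta^{-1}\sin(N-v)$ is a 1-mask. By (13) and (14),

$$N^m\langle\mathcal R_\chi g-\mathcal R_\chi f,\varphi\rangle\longrightarrow\frac1\beta\int\!\!\int_0^1\sin\big(\tau\Re(e^{-2\pi i\theta}Z)\big)\,e^{2\pi i\theta}X\,\overline{W_\varphi}\,d\theta\,da\,db.$$

The integrand is bounded by $\tau|W_\varphi|^2$. By dominated convergence, the right side divided by $\tau$ tends to $\|W_\varphi\|^2/(2\beta)>0$ as $\tau\to0$. Hence, for a small fixed $\tau$ and large $N$,

$$\|\mathcal R_\chi g-\mathcal R_\chi f\|\gtrsim N^{-m}\simeq\|e\|^{m/(m+1)}.\qquad\square$$
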